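# HOW MANY ATTENTION ROWS CAN LEAVE EVERY DISTANCE COMPARISON TO CHANCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention rows do not determine which of two pairs of heads has the closer outputs. We ask whether they must still predict a majority of such comparisons when many heads share one projected value matrix. On $D$ keys, at most $D$ rows can be equidistant in mean squared output distance, which suggests that larger families must reveal something. We construct $\exp(c\sqrt D)$ rows, for large $D$, and one random value matrix under which every comparison of two output distances is an exactly fair coin. No rule that reads only the rows beats chance in expectation on this family. Conversely, for any $\exp(CD)$ or more distinct rows, some randomized score beats chance on closer-of-two verdicts against every common value matrix that keeps the outputs distinct. For softmax rows with query dimension $r$ and shared integer keys of magnitude at most $D$, the two bounds match up to the constant in the exponent: the threshold is $D^{\Theta(r)}$ when $r$ lies between a large constant and $D^{1/3}$ and the value dimension is unrestricted. If each head has its own output projection, five keys suffice to make every recipient-slot verdict a fair coin, for any number of heads. These are worst-case results with large constants.

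## 1 INTRODUCTION

A head with attention row $p$ and projected value matrix $V$ writes $V^\top p$. Heads are often compared through their rows alone (Clark et al., 2019). Anonymous (2026, Theorem 1(a)) shows that this can fail even when $V$ is common to all heads: if two row differences are linearly independent, suitable values put the two output distances in either order. That paper also reports that six row scores match the output distance on only 48 to 56 percent of closer-of-two verdicts in three language models.

The theorem is much weaker than a statement about chance, because it chooses new values for each comparison. A family of $H$ heads has about $H^3$ verdicts, and one $D\times D$ Gram matrix decides them all. A score could fail on some verdicts and still be right on a majority for every $V$.

Two questions follow. How large can a family of rows be if it guarantees no advantage over guessing? Beyond that size, how large an advantage is guaranteed?

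Linear algebra suggests that the first answer is $D$. The outputs of $D$ affinely independent rows can be assigned freely, so a random relabelling makes every comparison fair. Making all mean squared distances equal and positive cannot go further, since equidistant points are affinely independent. We show that the true answer exceeds every polynomial in $D$.

Two other lines of work are close. Lower bounds for ordinal embedding show that few dimensions cannot reproduce arbitrary distance orders (Bilu & Linial, 2005), and they concern a single embedding. We need a distribution of linear images of one fixed point set. Distance-sensitive hashing (Aumüller et al., 2018) prescribes a collision probability as a function of distance, using different maps for the two points. We prescribe the probability of a comparison, and every point passes through the same linear map.

We make three contributions.

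(i) *Construction.* For every $H\ge3$, there are $H$ rows on $O(\log^2H)$ keys and a random common value matrix that make all distance comparisons exactly fair (Theorem 1).

(ii) *Converse.* With a common value matrix that keeps the outputs distinct, every sufficiently large family admits a score that beats chance (Theorem 2). For large query dimension $r\le D^{1/3}$ and integer keys bounded by $D$, the critical size is $D^{\Theta(r)}$ and the limiting guaranteed advantage is $D^{-\Theta(r)}$ (Corollary 1).

(iii) *Other targets.* The converse fails on five keys for the recipient-slot distance. Nearest-neighbour recovery can stay within twice chance on three keys (Proposition 1).

These results concern what rows can guarantee. They do not explain measurements on trained models.

## 2 SETUP

Let $P=(p_1,\dots,p_H)$, with $H\ge3$, be distinct points of the open simplex $\mathcal S^D$ on $D\ge3$ keys. A matrix $V\in\mathbb R^{D\times d_{\rm out}}$ is *admissible* if the outputs $z_h=V^\top p_h$ are distinct. The dimension $d_{\rm out}$ is arbitrary. Put $d_V(h,g)=\|z_h-z_g\|_2$. Rescaling $V$ changes no comparison, so a bound on the value norms is no restriction.

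For distinct $h,g,k$, the *verdict* is
$$\sigma_V(h;g,k)=\operatorname{sign}\big(d_V(h,k)-d_V(h,g)\big).$$
A *row rule* is a function $f(h;g,k)\in[-1,1]$. It declares $g$ the closer candidate with probability $(1+f)/2$. It may depend on the whole family $P$, but not on $V$. With half credit for ties, its agreement with the verdicts is $\frac12+\frac12\operatorname{avg}f\sigma_V$, where the average is over ordered triples of distinct heads. The *guaranteed advantage* is
$$\operatorname{adv}(P)=\max_f\ \min_{V\text{ admissible}}\ \tfrac12\operatorname{avg}f\sigma_V\ \ge 0.$$

A *score rule* has the form $f(h;g,k)=W(h,g)-W(h,k)$, with $W$ symmetric and valued in $[0,1]$. It comes from a randomized similarity score: draw a uniform threshold in $[0,1]$, prefer a candidate whose $W$ exceeds it, and toss a coin if both or neither do.

The family $P$ is *fair* if some finitely supported random admissible $V$ satisfies
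$$\Pr\big[d_V(e)<d_V(e')\big]=\tfrac12\qquad\text{for all different unordered pairs }e,e'.$$
The two pairs may overlap or be disjoint. The definition excludes ties. On a fair family every row rule has expected agreement exactly $1/2$, so $\operatorname{adv}(P)=0$.

Finally, $P$ has *query dimension $r$ and key range $L$* if $p_h=\operatorname{softmax}(Kx_h)$, where $x_h\in\mathbb R^r$ and the entries of $K\in\mathbb Z^{D\times r}$ have magnitude at most $L$. This describes heads that share fixed-point keys, since a common scale can be moved into the queries. Keys are shared within a group in grouped-query attention (Ainslie et al., 2023). Logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 FAIR FAMILIES OF ATTENTION ROWS

**Theorem 1** (Exact chance)**.** *Let $J\ge1$ and $q\ge1740$ be integers, and put $n=320J$. If*
$$D\ge 5n^2q^2+1\qquad\text{and}\qquad 3\le H\le (q/870)^J,$$
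*there is a fair family of $H$ rows on $D$ keys. It has query dimension $2n+7$ and key range $2q^2$, and every row puts more than half of its mass on a common sink. The random value matrix can be taken with $d_{\rm out}\le5nq^2$.*

With $q=1740$, the theorem gives $H$ rows on $O(\log^2H)$ keys, with query and value dimensions $O(\log H)$.

The rows encode words of a code in which any two words agree in few positions. The values select a random position and separate the outputs into equidistant clusters according to the symbol there. This favours the pair that agrees more often.

Let $\Delta$ be the difference between the agreement fractions of two pairs. Let $t$ be the fraction of positions where both pairs agree, and $\nu$ the fraction where neither does. After the clusters are refined, the bias is $\Delta/(1-t)$. With probability $\nu$, however, both pairs cross between clusters, and a small perturbation decides the comparison. We construct a random perturbation whose conditional bias is exactly
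$$-\frac{\Delta}{(1-t)\nu}$$
on all comparisons at once. The two effects cancel. Appendix A gives the proof.

## 4 WHEN ROWS MUST BEAT CHANCE

**Theorem 2** (Guaranteed advantage)**.** *There is an absolute constant $C$ with the following property. Define $N$ in either of two ways:*

*(a) $N=\exp(CD)$, for arbitrary rows on $D$ keys;*

*(b) $N=(2rL)^{Cr}$, for rows of query dimension $r\ge2$ and key range $L\ge1$.*

*For every such family of at least $N$ distinct rows, some score rule has agreement at least $\frac12+\frac1N$ with every admissible common value matrix.*

The proof fixes a distribution of values and partitions the rows into cells that random geometric tests rarely split. It shows that a cellmate is closer than a uniformly chosen head with probability bounded above one half. The minimax theorem then gives one score for all values (Appendix B).

Let $H^\star(D)$ be the largest size of a fair family on $D$ keys, and let
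$$\operatorname{adv}_\infty(D)=\liminf_{H\to\infty}\ \inf_{|P|=H}\operatorname{adv}(P).$$
Define $H^\star(D,r)$ and $\operatorname{adv}_\infty(D,r)$ in the same way over families of query dimension $r$ and key range $D$.

**Corollary 1** (Critical size and limiting advantage)**.**

*(a) For all sufficiently large $D$, both $H^\star(D)$ and $1/\operatorname{adv}_\infty(D)$ lie between $\exp(c\sqrt D)$ and $\exp(CD)$.*

*(b) There is an absolute constant $r_0$ such that, for $r_0\le r\le D^{1/3}$, both $H^\star(D,r)$ and $1/\operatorname{adv}_\infty(D,r)$ lie between $D^{cr}$ and $D^{Cr}$.*

Part (a) rules out any general guarantee of the form $1/2+1/\operatorname{poly}(D)$, however many rows are observed. It leaves a gap between $\sqrt D$ and $D$ in the exponent, which we have not closed. Part (b) determines the exponent up to a constant factor.

## 5 RECIPIENT SLOTS AND NEAREST NEIGHBOURS

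Suppose that the heads share unprojected values $U$ but have their own output projections $O_h$. On a fixed input, the recipient-slot distance of Anonymous (2026) is $S_{h\leftarrow g}=\|O_hU^\top(p_g-p_h)\|_2$.

**Proposition 1** (A constant number of keys)**.**

*(a) For every $H\ge3$, there are $H$ rows on five keys, a matrix $U$ and random projections $O_h$ such that $\Pr[S_{h\leftarrow g}<S_{h\leftarrow k}]=1/2$ for all distinct $h,g,k$.*

*(b) For every odd $H\ge3$, there are $H$ rows on three keys and a random admissible $V$ with $d_{\rm out}=1$ under which nearest neighbours are unique and any row-only prediction recovers at most a fraction $2/H$ of them in expectation.*

Chance in part (b) is $1/(H-1)$. Part (a) shows that Theorem 2 needs the *projected* values to be common. Both parts are proved in Appendix C.

## 6 RELATED WORK

The non-identifiability theorem, the closer-of-two verdict and the recipient-slot distance are taken from Anonymous (2026). Papamichalis & Ruane (2026) study how verdicts change between row geometries. Brunner et al. (2019) study whether attention weights can be recovered from outputs.

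Arvanitakis et al. (2026) study when low-dimensional embeddings, or efficient algorithms, cannot beat the trivial accuracy on given triplets. In our setting the predictor has no dimension or running-time limit, and it knows the points up to an unknown linear map. Sao (2026) studies ranking recovery under random projections in Gaussian models. We know of no earlier construction that makes all distance comparisons exactly fair among superpolynomially many points.

The proofs use several classical tools. The code is the greedy code of Gilbert (1952). Producing an exact probability from products and mixtures of simpler events is in the spirit of Bernoulli factories (Keane & O'Brien, 1994). The partition in Appendix B is an entropy form of the packing arguments of Chazelle & Welzl (1989) and Haussler (1995). That appendix also uses the random-hyperplane identity (Goemans & Williamson, 1995) and a standard bound on polynomial sign patterns.

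## 7 CONCLUSION

For heads with a common projected value matrix, non-identifiability of one comparison extends to exact chance on all comparisons among $\exp(c\sqrt D)$ rows. It cannot extend to $\exp(CD)$ rows. In the range of Corollary 1(b), the threshold is $D^{\Theta(r)}$.

Our constants require more than $10^{12}$ keys. The values also span a very large range of magnitudes, so many comparisons are decided by tiny relative gaps. The true exponent for unrestricted rows remains open, as do the thresholds for constant value dimension and for comparisons with a fixed margin.

## APPENDIX

**Roadmap.** Appendix A constructs the fair families. Appendix B proves the converse and Corollary 1. Appendix C proves Proposition 1.

## A PROOF OF THEOREM 1 (EXACT CHANCE)

### A.1 Code and notation

Put $\varepsilon=1/320$, so that $J=\varepsilon n$. The number of words in $[q]^n$ that agree with a given word in at least $J$ positions is at most
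$$\binom nJq^{n-J}\le(870/q)^Jq^n.$$
Greedy selection therefore gives words $c(1),\dots,c(H)$, any two of which agree in fewer than $J$ positions.

For an unordered pair $e=\{h,g\}$, write
$$E_j(e)=\mathbb 1[c_j(h)=c_j(g)],\qquad A(e)=\sum_{j=1}^nE_j(e)<J.$$
Set $\Lambda_h=(4n)^{2^h}$ and $\Lambda_e=\Lambda_h\Lambda_g$. For different pairs, the products $\Lambda_e$ differ by a factor of at least $4n$, and the sums $\Lambda_h+\Lambda_g$ are different integers.

A *comparison* is an ordered pair $(e,e')$ of different pairs. The following are functions on the finite set of comparisons:
$$\alpha=A(e)/n,\qquad \alpha'=A(e')/n,\qquad \Delta=\alpha-\alpha',\qquad s=\alpha+\alpha'.$$
Let $t$, $w$ and $\nu$ be the fractions of positions $j$ at which both, exactly one, and neither of $E_j(e),E_j(e')$ equal $1$. Since $s=w+2t$ and $t+w+\nu=1$,
$$1-t=\frac{2+w-s}{2},\qquad \nu=\frac{2-w-s}{2}.\tag{1}$$
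Both are positive, because $w\le s<2\varepsilon$.

### A.2 The correcting perturbation

Let $\mathcal T$ be the linear space of functions on pairs spanned by $\Lambda_e^m$ and $\Lambda_e^mE_j(e)$, for $m\in\{-1,0,1\}$ and $j\in[n]$. For $T\in\mathcal T$, put
$$\tau_T(e,e')=\operatorname{sign}\big(T(e)-T(e')\big).$$

**Lemma 1.** *There is a finitely supported random $T\in\mathcal T$, always injective on pairs, such that*
$$\mathbb E\,\tau_T=-\frac{\Delta}{(1-t)\nu}\qquad\text{on every comparison.}$$

*Proof.* Define two polytopes of functions on comparisons:
$$\mathcal B=\operatorname{conv}\{\tau_T:T\in\mathcal T\},\qquad \mathcal G=\operatorname{conv}\{\pm\mathbb 1[\tau_T=0]:T\in\mathcal T\}.$$
Both are closed and symmetric about zero. Taking $T=0$ shows that $1\in\mathcal G$.

*Step 1: products.* Given $T_1,T_2\in\mathcal T$, every sufficiently small $\delta>0$ satisfies
$$\tau_{T_1+\delta T_2}=\tau_{T_1}+\mathbb 1[\tau_{T_1}=0]\,\tau_{T_2}.\tag{2}$$
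This function vanishes exactly where $\tau_{T_1}$ and $\tau_{T_2}$ both vanish. Averaging (2) over the two signs of $T_1$ leaves its second term. Hence, for pointwise products,
$$\mathcal G\cdot\mathcal G\subseteq\mathcal G,\qquad \mathcal G\cdot\mathcal B\subseteq\mathcal B.\tag{3}$$

*Step 2: two reciprocals.* Let $i,j$ be independent uniform positions. The tie probability of $T=E_j$ is $1-w$. That of $T=\Lambda_eE_j(e)$ is $\nu$, since $\Lambda_e\ne\Lambda_{e'}$. That of $T=E_i\pm E_j$, with a uniform sign, is
$$\Gamma=(1-w)^2+w^2/2.$$
Thus $1-w$, $\nu$ and $\Gamma$ lie in $\mathcal G$. It follows that
$$w\in2\mathcal G,\qquad s=1+(1-w)-2\nu\in4\mathcal G.$$

Direct expansion gives $3-\Gamma=(2-w)(1+\frac32w)$ and $11-\Gamma=(2+w)(5-\frac32w)$. By (3) and closedness,
$$\frac1{2-w}=\Big(1+\tfrac32w\Big)\sum_{m\ge0}\frac{\Gamma^m}{3^{m+1}}\in2\mathcal G,\qquad \frac1{2+w}=\Big(5-\tfrac32w\Big)\sum_{m\ge0}\frac{\Gamma^m}{11^{m+1}}\in2\mathcal G.\tag{4}$$

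*Step 3: thresholds.* For $\ell\in[J]$, consider
$$T_\pm(e)=\Lambda_e^{\pm1}\big(A(e)-\ell+\tfrac12\big).$$
The second factor has magnitude between $1/2$ and $n$. The pair with the larger weight $\Lambda_e^{\pm1}$ therefore determines the sign of $T_\pm(e)-T_\pm(e')$. Each of $e,e'$ has the larger weight for exactly one exponent, so
$$\tfrac12(\tau_{T_+}+\tau_{T_-})=\mathbb 1[A(e)\ge\ell]-\mathbb 1[A(e')\ge\ell].$$
For an integer $i\ge1$, multiply by $(\ell/n)^i-((\ell-1)/n)^i$ and sum over $\ell\in[J]$. These coefficients are nonnegative and sum to $\varepsilon^i$, which gives
$$\alpha^i-\alpha'^{\,i}\in\varepsilon^i\mathcal B.\tag{5}$$

*Step 4: antisymmetric polynomials.* Let $i>l\ge0$. Using $\alpha'=s-\alpha$ and $\alpha=s-\alpha'$, followed by (3) and (5),
$$\alpha^i\alpha'^{\,l}-\alpha'^{\,i}\alpha^l=\sum_{u=0}^l(-1)^u\binom lu s^{l-u}\big(\alpha^{i+u}-\alpha'^{\,i+u}\big)\in\varepsilon^i(4+\varepsilon)^l\mathcal B.\tag{6}$$

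The polynomial $\Delta s^m$ in $\alpha,\alpha'$ is antisymmetric and homogeneous of degree $m+1$. Its coefficients have absolute sum at most $2^{m+1}$. It is therefore a combination of the left sides of (6), with $i+l=m+1$ and coefficients of absolute sum at most $2^m$.

In each term $l\le m/2$ and $i\ge m/2+1$. Hence $\varepsilon^i(4+\varepsilon)^l\le\varepsilon(5\varepsilon)^{m/2}=\varepsilon8^{-m}$, and
$$\Delta s^m\in\varepsilon4^{-m}\mathcal B.\tag{7}$$

*Step 5: summation.* By (1), and because $s<1\le2\pm w$,
$$-\frac{\Delta}{(1-t)\nu}=-4\sum_{m,l\ge0}\frac{\Delta s^{m+l}}{(2+w)^{m+1}(2-w)^{l+1}}.$$
By (3), (4) and (7), the $(m,l)$ term, including the factor $-4$, lies in $16\varepsilon\,2^{-m-l}\mathcal B$. The sum therefore lies in $64\varepsilon\mathcal B\subseteq\mathcal B$. It is thus the mean of $\tau_T$ for some finitely supported random $T$.

Finally, replace each $T$ by $T\pm\delta\Lambda_e$, with a uniform sign and small $\delta>0$. By (2), this removes all ties and preserves the mean. □

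### A.3 Realization by Euclidean outputs

Let $\mathcal F$ be the span of the $5n^2q^2$ functions
$$h\longmapsto\Lambda_h^m\,\mathbb 1[c_i(h)=a,\ c_j(h)=b],\qquad m\in\{-2,\dots,2\},\quad i,j\in[n],\quad a,b\in[q].\tag{8}$$

**Lemma 2.** *Fix an injective $T\in\mathcal T$, a position $i$, an ordering $j_1,\dots,j_n$ of $[n]$ and a sign $\xi$. There is an injective map $z:[H]\to\mathbb R^{5nq^2}$, with coordinates in $\mathcal F$, that decides every comparison $(e,e')$ strictly as follows.*

1. *If $E_i(e)\ne E_i(e')$, the pair with $E_i=1$ is shorter.*
2. *If $E_i(e)=E_i(e')=0$, the pair with the larger $T$ is shorter.*
3. *If $E_i(e)=E_i(e')=1$, take the first position $j$ in the ordering at which $E_j(e)$ and $E_j(e')$ are not both $1$. If one of them is $1$, that pair is shorter. Otherwise, the pair $\{h,g\}$ with the smaller $\xi(\Lambda_h+\Lambda_g)$ is shorter.*

*Proof.* We build $z$ as an orthogonal sum of blocks. Write $\mathbf e_a$ for standard basis vectors.

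*The perturbation block.* Let
$$\psi(h)=\big(\Lambda_h^m\mathbb 1[c_j(h)=b]\big)_{m\in\{-1,0,1\},\,j\in[n],\,b\in[q]}\in\mathbb R^{3nq}.$$
Each generator of $\mathcal T$ is a symmetric bilinear form in $\psi(h)$ and $\psi(g)$. So $T(\{h,g\})=\psi(h)^\top B\psi(g)$ for some symmetric $B$. Choose $\kappa$ large enough that
$$Q=\kappa I+\tfrac12(\mathbf 1\mathbf 1^\top-I_q)\otimes B$$
is positive semidefinite, and set $y(h)=Q^{1/2}\big(\mathbf e_{c_i(h)}\otimes\psi(h)\big)$. Its coordinates lie in $\mathcal F$. Moreover,
$$\|y(h)\|^2=\phi(h):=\kappa n(\Lambda_h^{-2}+1+\Lambda_h^2),$$
and, for $e=\{h,g\}$ with $E_i(e)=0$,
$$\|y(h)-y(g)\|^2=\phi(h)+\phi(g)-T(e).$$

*The cluster blocks.* Given a labelling $\chi$ of $[H]$, a real function $f$ and $M>0$, define
$$u(h)=\Big(\sqrt M+\frac{f(h)}{2\sqrt M}\Big)\mathbf e_{\chi(h)}.$$
For fixed $f$, as $M\to\infty$,
$$\|u(h)-u(g)\|^2=\mathbb 1[\chi(h)\ne\chi(g)]\big(2M+f(h)+f(g)\big)+O(1/M).\tag{9}$$

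We use $n+1$ such blocks, with parameters $M_0,\dots,M_n$.

- For $l\ge1$, block $l$ has labelling $(c_i,c_{j_l})$ and function $f_l(h)=\xi\lambda_l\Lambda_h$, where $\lambda_l>0$.
- Block $0$ has labelling $c_i$ and function $f_0=-\phi-\sum_{l\ge1}f_l$.

All their coordinates lie in $\mathcal F$. Together with $y$, they have dimension at most $3nq^2+nq^2+q\le5nq^2$.

Apart from the errors in (9), the squared length of $e=\{h,g\}$ is
$$2\sum_{l=0}^nM_l-T(e)\qquad\text{if }E_i(e)=0,\tag{10}$$
and
$$\|y(h)-y(g)\|^2+\sum_{l=1}^n\big(1-E_{j_l}(e)\big)\big(2M_l+\xi\lambda_l(\Lambda_h+\Lambda_g)\big)\qquad\text{if }E_i(e)=1.\tag{11}$$

*Choice of scales.* Let $\gamma>0$ be the smaller of $1$ and the least gap between values of $T$. Choose
$$\lambda_n,\ M_n,\ \lambda_{n-1},\ M_{n-1},\ \dots,\ \lambda_1,\ M_1,\ M_0$$
in this order, each sufficiently large in terms of everything already fixed. Each $f_l$ is fixed before $M_l$, so the total error from (9) can be kept below $\gamma/4$ for every pair. Rule 2 then follows from (10). Rule 1 follows because $M_0$ occurs in (10) and not in (11).

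For rule 3, let $j_l$ be the stated position. It exists because the words are distinct. The earlier summands of (11) vanish for both pairs.

- If both indicators at $j_l$ are zero, the $l$th summands differ by at least $\lambda_l$ in the stated direction.
- If exactly one is zero, they differ by at least $2M_l-2\lambda_l\max_h\Lambda_h$ in the stated direction.

The $y$ term and the later summands were fixed before $\lambda_l$ and $M_l$. In either case, the gap at level $l$ can therefore be made larger than their total contribution plus the errors.

Finally, any two words receive different labels in some block, so $z$ is injective when the $M_l$ are large. □

### A.4 Cancellation

Draw $T$ from Lemma 1. Independently, draw $i$, the ordering and $\xi$ uniformly, and apply Lemma 2. Record $+1$ when $e$ is shorter than $e'$, and $-1$ otherwise.

Rule 1 contributes $\Delta$ to the mean. Rule 2 contributes $\nu\,\mathbb E\tau_T$.

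Rule 3 applies with probability $t$. Its deciding position is uniform among the $n(1-t)$ positions where the two indicators are not both $1$. Positions where both are zero contribute nothing, by the symmetry of $\xi$. The conditional mean under rule 3 is therefore $\Delta/(1-t)$.

The total is
$$\Delta-\nu\frac{\Delta}{(1-t)\nu}+t\frac{\Delta}{1-t}=0.$$
There are no ties, so every comparison is a fair coin.

### A.5 Realization by softmax rows

Take one sink key and one key for each index $(m,i,j,a,b)$ in (8). Add padding keys to reach $D$.

Let $\bar p_h$ equal $\rho$ times the function (8) at each indexed key, and zero at the padding keys. Give the remaining mass to the sink. For small $\rho>0$, this mass exceeds $2/3$ for every $h$. Each map $z$ from A.4 has coordinates in $\mathcal F$, so $z(h)=V^\top\bar p_h$ for some $V$ whose sink and padding values vanish.

For $\theta>0$, define the query
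$$x_h=\Big(\log\bar p_h(\mathrm{sink}),\ \big(\log(\rho\Lambda_h^m)\big)_{m=-2}^{2},\ \big(\theta c_j(h)\big)_{j=1}^n,\ \big(\theta c_j(h)^2\big)_{j=1}^n,\ \theta\Big)\in\mathbb R^{2n+7}.$$
Give the sink the logit $\log\bar p_h(\mathrm{sink})$, and give each padding key the logit $-\theta$. Give key $(m,i,j,a,b)$ the logit
$$\log(\rho\Lambda_h^m)-\theta\big(c_i(h)-a\big)^2-\theta\big(c_j(h)-b\big)^2.$$
Each logit is a linear form in $x_h$. Its coefficients are integers of magnitude at most $2q^2$ and do not depend on $h$.

As $\theta\to\infty$, the softmax rows converge to $\bar p_h$. Only finitely many matrices $V$ occur, and for each of them the outputs are distinct and all comparisons are strict. These properties, and the outcomes of the comparisons, persist at a sufficiently large finite $\theta$. This proves Theorem 1. □

## B PROOFS FOR SECTION 4

We use the following sign-pattern bound (Matoušek, 2002, Theorem 6.2.1). If $m\ge d\ge2$, then $m$ real polynomials of degree at most $\delta$ in $d$ variables realize at most $(50\delta m/d)^d$ sign vectors in $\{-1,0,1\}^m$.

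Fix a finitely supported distribution $\mu$ of admissible value matrices, and put $\eta=10^{-3}$.

### B.1 A partition that random tests rarely split

A *test* $\omega$ consists of $V\sim\mu$, independent uniform indices $k,k'\in[H]$, and a standard Gaussian vector $\gamma$ in the output space. It labels a row $p$ by the vector $Y_\omega(p)$ of the signs of
$$\langle\gamma,V^\top p-z_k\rangle,\qquad \|V^\top p-z_k\|^2-\|z_k-z_{k'}\|^2,\qquad \|V^\top p-z_{k'}\|^2-\|z_k-z_{k'}\|^2.$$

In case (a) of Theorem 2, these are polynomials of degree at most $\delta=2$ in $d=D$ variables.

In case (b), substitute $u_l=\exp(x_l)$ for the query coordinates. Then $p_i=F_i(u)/\sum_jF_j(u)$, where $F_i(u)=\prod_lu_l^{K_{il}+L}$ and $L$ may be taken to be an integer. Clearing the positive denominator gives polynomials of degree at most $\delta=4rL$ in $d=r$ variables.

Take $M=d\lceil C_0\log(2\delta)\rceil$ independent tests. Together they assign at most $R=(150\delta M/d)^d$ label sequences to the rows. For a sufficiently large absolute constant $C_0$, and another absolute constant $C_1$,
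$$\log R\le\eta M,\qquad R\le\delta^{C_1d}.$$

Let $h$ be uniform in $[H]$. Given the tests, its label sequence has entropy at most $\log R$. By the chain rule, some label has conditional entropy at most $\eta$ given the tests and the preceding labels. Fix the preceding tests so that this bound still holds. Their labels partition $[H]$ into at most $R$ cells, and a fresh test satisfies
$$\mathbb E_\omega\operatorname{Ent}\big(Y_\omega(p_h)\mid\text{cell of }h\big)\le\eta.$$

Draw $g$ uniformly from the cell of $h$, independently of the fresh test. The pair $(h,g)$ is exchangeable and has uniform marginals. Every probability vector $\pi$ satisfies $1-\sum_a\pi_a^2\le-\sum_a\pi_a\log\pi_a$. Hence
$$\Pr\big[Y_\omega(p_h)\ne Y_\omega(p_g)\big]\le\eta.\tag{12}$$

### B.2 Cellmates win a majority of verdicts

For distinct $h,g,k$, call $k$ *narrow* if the angle between $z_h-z_k$ and $z_g-z_k$ is less than $\pi/12$. A Gaussian hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. So (12) gives
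$$\Pr[h,g,k\text{ are distinct and }k\text{ is not narrow}]\le12\eta.\tag{13}$$

Let $X(h,g)$ be the set of narrow $k\notin\{h,g\}$ with $d_V(h,k)\le d_V(h,g)$. Take it to be empty if $h=g$.

For $k\in X(h,g)$, the angle of the triangle $z_hz_gz_k$ at $z_g$ is at most its angle at $z_k$. Therefore $z_k-z_h$ makes an angle less than $\pi/6$ with $z_h-z_g$. This also holds when the three points are collinear. Two consequences follow.

- We have $d_V(g,k)>d_V(g,h)$. In particular, $X(h,g)$ and $X(g,h)$ are disjoint.
- For $k,k'\in X(h,g)$, the vectors $z_k-z_h$ and $z_{k'}-z_h$ make an angle less than $\pi/3$.

Thus, for $k,k'\in X(h,g)$,
$$d_V(k,k')\le\max\{d_V(h,k),d_V(h,k')\}\le d_V(h,g)<\min\{d_V(g,k),d_V(g,k')\}.\tag{14}$$

Let $\mathcal E_h$ be the event $d_V(k,k')<\min\{d_V(h,k),d_V(h,k')\}$, and define $\mathcal E_g$ likewise. The indices $h,k,k'$ are independent and uniform, and at most one side of a triangle is strictly shortest. Hence $\Pr\mathcal E_h\le1/3$. The label $Y_\omega(p_h)$ determines $\mathcal E_h$, so (12) gives
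$$\Pr(\mathcal E_h\cup\mathcal E_g)\le\tfrac13+\eta.$$

By (14), this union contains the two disjoint events $\{k,k'\in X(h,g)\}$ and $\{k,k'\in X(g,h)\}$. By exchangeability, each has probability $\mathbb E\big[(|X(h,g)|/H)^2\big]$. Cauchy–Schwarz now gives
$$\Pr[k\in X(h,g)]\le\sqrt{1/6+\eta/2}<0.409.$$
Together with (13),
$$\Pr\big[h,g,k\text{ are distinct and }d_V(h,k)\le d_V(h,g)\big]<0.421.\tag{15}$$

### B.3 Proof of Theorem 2

Suppose $H\ge300R$. The indices $h,g,k$ fail to be distinct with probability at most $(R+2)/H\le0.01$. Call a cell *large* if it has at least $H/(100R)$ members. The cell of $h$ fails to be large with probability at most $0.01$.

Let $\Omega$ be the event that the three indices are distinct and the cell is large. By (15),
$$\mathbb E\big[\sigma_V(h;g,k)\mathbb 1_\Omega\big]\ge0.98-2(0.421)>\tfrac18.$$

Set $W(h,g)=H/(100R|S|)$ when $h$ and $g$ lie in the same large cell $S$, and set $W(h,g)=0$ otherwise. This function is symmetric and valued in $[0,1]$. An ordered pair in a large cell $S$ is drawn with probability $1/(H|S|)=100R\,W(h,g)/H^2$. Therefore
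$$\mathbb E_{V\sim\mu}\operatorname{avg}\big[W(h,g)\sigma_V(h;g,k)\big]\ge\frac1{800R}.$$
Since $\sigma_V$ is antisymmetric in $g$ and $k$, the left side is the expected advantage of the score rule defined by $W$.

We have shown that, for every $\mu$, some score rule has expected advantage at least $1/(800R)$. There are finitely many verdict patterns, the allowed functions $W$ form a compact convex set, and the payoff is bilinear. By the minimax theorem, one $W$ achieves this advantage against every admissible $V$. Choosing $C$ so that $N\ge800R$ proves both cases. □

### B.4 Proof of Corollary 1

Theorem 2 gives the upper bounds on $H^\star$ and the lower bounds on $\operatorname{adv}_\infty$. For part (b), use $2rD\le D^3$.

For the lower bound on $H^\star(D)$, apply Theorem 1 with $q=1740$ and the largest $J$ satisfying $5(320Jq)^2+1\le D$. This gives $2^J\ge\exp(c\sqrt D)$ rows.

For $H^\star(D,r)$, take $J=\lfloor(r-7)/640\rfloor$ and $q=\lfloor D^{1/6}/2\rfloor$. Then $n\le r/2$, so $5n^2q^2\le5D/16$ and $2q^2\le D$. Pad the queries and keys with zeros to dimension $r$. If $r_0$ is large, then $J\ge r/1300$, $q\ge1740$ and $q/870\ge D^{1/7}$. Theorem 1 gives at least $D^{cr}$ rows.

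It remains to bound $\operatorname{adv}_\infty$ from above. Take one of these fair families, of size $H_0$. Replace each value matrix in the support by $[V\ \ \delta I_D]$, with $\delta>0$ small enough to preserve all comparisons. The new matrices are admissible for every family of distinct rows.

For any $H\ge H_0$, split $H$ heads as evenly as possible into $H_0$ groups. Give the heads of each group distinct rows very close to the corresponding original row, by perturbing the first query coordinate in A.5. This preserves the query dimension and the key range.

Every triple from three different groups still has a fair verdict. The other triples form a fraction at most
$$3\,\frac{\lceil H/H_0\rceil-1}{H-1}\le\frac3{H_0}.$$
Every row rule therefore has expected advantage at most $3/(2H_0)$. This gives the remaining bounds. □

## C PROOF OF PROPOSITION 1

**(a)** Put $t_g=4^g$. Give $p_g$ the four content coordinates $\rho(t_g,t_g^2,t_g^{-1},t_g^{-2})$, with $\rho>0$ small, and put the remaining mass on a sink. Let $U^\top$ extract the content coordinates and divide them by $\rho$.

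With $O_h=(-t_h,1,0,0)$,
$$S_{h\leftarrow g}=t_g\,|t_g-t_h|.$$
For $g\ne h$, this lies between $\frac34t_g\max\{t_g,t_h\}$ and $t_g\max\{t_g,t_h\}$. The last expression grows by a factor of at least $4$ whenever $g$ increases. So $S_{h\leftarrow g}$ is strictly increasing over $g\ne h$.

With $O_h=(0,0,-t_h^{-1},1)$, the same argument applied to $t_g^{-1}$ shows that it is strictly decreasing. Choose between the two systems of projections by a fair coin.

**(b)** Place the rows at the vertices of a regular $H$-gon inside $\mathcal S^3$, indexed by $\mathbb Z_H$. For $j\in\mathbb Z_H$, scalar values can realize the outputs
$$z_h=\cos\frac{2\pi(h-j)}H+\delta\sin\frac{2\pi(h-j)}H.$$
For small $\delta>0$ these outputs are distinct. Each $h\ne j$ has the unique nearest neighbour $2j-h$, and $j$ has the unique nearest neighbour $j+1$.

Choose $j$ uniformly. Since $H$ is odd, the equation $2j-h=g$ has exactly one solution $j$. Allowing also for $j=h$, a given $g$ is the nearest neighbour of $h$ with probability at most $2/H$. □
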